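\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dm}{\mathrm{d}}

\title{An Exactly Tight Information Inequality for Empirical Risk Minimization with Nondegenerate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many generalization error bounds are controlled by the mutual information $I_k$ between the output of a learner and $k$ of its $n$ training samples, and their standard test case is the quadratic Gaussian location problem. We show that this problem is an extremal case. Consider any permutation-invariant learner that returns a stationary point of the regularized empirical loss, and assume only that the per-sample gradient has a density in $d$ directions. No convexity or moment condition is imposed. We prove a family of inequalities among $I_1,\ldots,I_{n-1}$, each of which is an equality in the quadratic Gaussian problem for every $n$ and $d$. It follows that $I_k\geq\frac d2\log\frac{2k}{n}$, and that the Gaussian problem minimizes every $I_k$ in this class to within $d/2$ nats. The proof rests on a sharp entropy power inequality for finitely exchangeable vectors. We then determine, for fixed $n\geq3$, which subset sizes can avoid the dimension. In the same class $I_2$ must grow at least logarithmically in $d$, whereas there are strongly convex problems with $I_1\leq 520/n$ in every dimension. Thus $I_k$ can stay bounded if and only if $k=1$. The least possible growth is linear in $d$ for $n/2<k<n$; its exact order for $2\leq k\leq n/2$ is left open.
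\end{abstract}

\section{Introduction}

Information-theoretic bounds explain generalization through the dependence between a learned hypothesis $W$ and the training samples $Z_1,\ldots,Z_n$. The first such bounds used the information in the whole sample \cite{russo,xu}. Later ones use a single sample \cite{bu} or a subset of $k$ samples \cite{negrea,haru21}, and so involve the quantities $I_k=I(W;Z_1,\ldots,Z_k)$. Zhou, Tian, and Liu \cite{ztl} proposed to study these bounds on the quadratic Gaussian location problem, by analogy with source and channel coding, and found an individual-sample bound that is exactly tight there.

In coding theory, Gaussian models are canonical for two reasons. They can be solved, and they are extremal: the Gaussian source is the hardest to compress at a given variance, and Gaussian noise is the most harmful at a given power \cite{cover}. The second property turns a Gaussian calculation into a statement about every source or channel. The work \cite{ztl} supplies the first property for learning, and it is natural to ask for the second. Does the Gaussian calculation constrain the information that \emph{other} learning problems must reveal?

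For the sample mean, the answer is classical. There $I_k$ is an increment of differential entropy, and the monotonicity of entropy \cite{abbn} says that Gaussian data make it smallest. For a general loss the output is not a sum, and that theorem does not apply. Known dimension-dependent lower bounds \cite{livni,attias}, and related limitations \cite{haghifam,yueksel}, concern specially built problems and do not say what happens on a given one.

In this work we answer the question for every permutation-invariant learner that returns a stationary point of the regularized empirical loss, provided that the per-sample gradient has a density in $d$ directions. The main result, Theorem \ref{thm:main}, is that
\[
I_{n-m}\;\geq\; I_{n-jm}+(j-1)I_m+\frac d2\Big[\log j+(j-1)\log\Big(1-\frac mn\Big)\Big],\qquad j\geq2,\quad jm\leq n .
\]
The quadratic Gaussian problem attains equality for all $n,d,j,m$. Consequently it minimizes each $I_k$ in this class to within half a nat per dimension, and any subset holding a fixed fraction of the data above one half carries information proportional to $d$. The proof has three ingredients. First, given $W$, the gradients at the training samples are exchangeable and sum to zero. Second, a triangular transport map turns their block sums into Gaussian variables that lie on a monotone surface. Third, the spectrum of the Kneser graph limits how negatively these variables can be correlated.

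We then consider small subsets, for fixed $n\geq3$. Under the same assumptions, the information in two samples must tend to infinity with $d$ (Theorem \ref{thm:pair}). The information in one sample need not. An arbitrarily small smooth perturbation of a quadratic location problem, for which $I_1\geq d/(2n)$, can have $I_1\leq520/n$ (Theorem \ref{thm:single}). Within this class, therefore, the individual-sample information used in \cite{bu,ztl} is the only one of the $I_k$ that can be free of the dimension.

Section \ref{sec:pre} fixes the setting and reviews earlier results. Section \ref{sec:main} proves the inequality, and Section \ref{sec:gauss} examines it in the Gaussian setting. Section \ref{sec:small} treats small subsets, Section \ref{sec:ext} gives a companion inequality for non-stationary learners, and Section \ref{sec:con} concludes. Three technical proofs are in the appendix.

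\section{Preliminaries}\label{sec:pre}

\subsection{Generalization Error and Subset Information}

Logarithms are natural and all spaces are standard Borel. The samples $Z_1,\ldots,Z_n$ are i.i.d.\ with law $\xi$, and $Z_B=(Z_i)_{i\in B}$ for $B\subseteq[n]$. A learner is a kernel $P_{W|Z_{[n]}}$ with output in $\Rb^p$. For a loss $\ell$, let $L_\xi(w)=\Eb_{Z\sim\xi}\,\ell(w,Z)$ and
\[
\gen=\Eb\Big[L_\xi(W)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].
\]
The learner is \emph{symmetric} if its kernel is invariant under permutations of the samples. We then write
\[
I_k=I(W;Z_{[k]})\in[0,\infty],\qquad I_0=0 .
\]

Let $\TC(Y_1;\ldots;Y_r)$ denote the KL divergence of the joint law of $Y_1,\ldots,Y_r$ from the product of their marginals, and let $\TC_w$ denote this quantity computed given $W=w$. For any product measure,
$\KL(P_{Y_1\cdots Y_r}\|\bigotimes_aQ_a)=\TC(Y_1;\ldots;Y_r)+\sum_a\KL(P_{Y_a}\|Q_a)$.
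Since $I_k=\Eb\,\KL(P_{Z_{[k]}|W}\|\xi^k)$, disjoint sets $B_1,\ldots,B_r$ of sizes $k_1,\ldots,k_r$ satisfy
\begin{equation}\label{eq:dec}
I_{k_1+\cdots+k_r}=I_{k_1}+\cdots+I_{k_r}+\Eb\,\TC_W(Z_{B_1};\ldots;Z_{B_r}).
\end{equation}
In particular $I_k$ is nondecreasing in $k$, and $I_k\geq kI_1$.

\subsection{Stationary Learners}

For a differentiable loss $\ell$ and regularizer $\Omega$, put $\psi(w,z)=\nabla_w\ell(w,z)+\nabla\Omega(w)/n$. A learner is \emph{stationary} if
\begin{equation}\label{eq:stat}
\sum_{i=1}^n\psi(W,Z_i)=0\quad\text{almost surely}.
\end{equation}
It may be randomized, and it may return a global minimum, a local minimum, or a saddle point. We use only \eqref{eq:stat}, so $\psi$ may be any measurable estimating function.

The learner is \emph{$(d,m)$-nondegenerate} if, for $P_W$-almost every $w$, there is a linear map $\Pi_w:\Rb^p\to\Rb^d$ such that $\Pi_w\sum_{i\leq m}\psi(w,Z_i)$ has a Lebesgue density when the $Z_i$ are i.i.d.\ with law $\xi$. When $m=1$ we say \emph{$d$-nondegenerate}; this implies the condition for every $m$.

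\vspace{0.2cm}
\noindent\textbf{Remark.} Least squares is $p$-nondegenerate when the features and response have a joint density. So is logistic regression when the features have a density. More generally, suppose that $\xi$ has a density on a connected open set, and that for each $w$ the map $\psi(w,\cdot)$ is real analytic and its range has an affine hull of dimension at least $d$. Then the learner is $(d,m)$-nondegenerate for $m\geq d$. Indeed, the partial derivatives in $z$ span at least $d$ dimensions, so some $d\times d$ minor of the Jacobian of the sum is a nonzero analytic function, and hence is nonzero almost everywhere.

\subsection{The Quadratic Gaussian Location Problem}

Here $\xi=\mathcal N(\mu,\Sigma)$ on $\Rb^d$ and $\ell(w,z)=(w-z)^TA(w-z)$, with $\Sigma$ and $A$ positive definite. The empirical risk minimizer is $W=\frac1n\sum_iZ_i$. It is symmetric, stationary, and $d$-nondegenerate. Its subset information is
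\begin{equation}\label{eq:G}
I_k^{\mathrm G}=h\Big(\sum_{i\leq n}Z_i\Big)-h\Big(\sum_{k<i\leq n}Z_i\Big)=\frac d2\log\frac n{n-k},\qquad 0\leq k<n .
\end{equation}

\subsection{Existing Bounds and Entropy Inequalities}

If $\ell(w,Z)$ is $\sigma_\ell$-sub-Gaussian for every $w$, a symmetric learner satisfies
\begin{equation}\label{eq:sub}
|\gen|\leq \mathsf B_k\triangleq\sqrt{2\sigma_\ell^2I_k/k},\qquad 1\leq k\leq n .
\end{equation}
The case $k=n$ is from \cite{xu}, the case $k=1$ from \cite{bu}, and the others from \cite{negrea,haru21}. The choice $k=1$ gives the smallest bound, but larger subsets have their own uses: the squared generalization gap can be bounded through $I_2$ and cannot be bounded through $I_1$ \cite{haru22}. The bound of \cite[Corollary 3]{ztl} is
\begin{equation}\label{eq:ztl}
\gen\leq\inf_{\lambda>0}\frac{I_1+\bar\Lambda(\lambda)}{\lambda},
\end{equation}
where $\bar\Lambda$ is the average over $z\sim\xi$ of the centered cumulant generating function of $L_\xi(W)-\ell(W,z)$ under $P_W$. A reference distribution cannot lower the expected divergence in such bounds, because $\Eb\,\KL(P_{W|Z_{[k]}}\|Q)\geq I_k$ for every $Q$.

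The closest entropy inequality to ours is the sharp Young inequality \cite{beckner,bl} in its entropic form \cite{cc}. It gives the case $jm=n$ of Theorem \ref{thm:main}. Applied to block sums it needs at least three blocks, so it does not reach subsets smaller than $2n/3$. Our use of monotone transport follows Barthe \cite{barthe} and Rioul \cite{rioul}. Our spectral step plays the part of the maximal correlation bound in the proofs of monotonicity of entropy \cite{abbn,courtade}. Entropy power inequalities for dependent variables are known after optimizing over couplings \cite{aras}, or under positive dependence assumptions \cite{mmr}. In our setting the coupling is prescribed and the variables sum to zero.

\section{A New Information Inequality}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $m\geq1$ and $j\geq2$ be integers with $jm\leq n$. Every symmetric, stationary, $(d,m)$-nondegenerate learner satisfies
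\begin{equation}\label{eq:main}
I_{n-m}\geq I_{n-jm}+(j-1)I_m+\frac d2\Big[\log j+(j-1)\log\Big(1-\frac mn\Big)\Big].
\end{equation}
Equality holds in the quadratic Gaussian location problem.
\end{theorem}

The theorem follows from an inequality for exchangeable vectors, in which neither the sum nor the moments are constrained.

\begin{theorem}\label{thm:ex}
Let $X_1,\ldots,X_n$ be exchangeable random vectors in $\Rb^d$. Let $B_1,\ldots,B_j\subseteq[n]$, $j\geq2$, be disjoint sets of size $m$, and put $S_a=\sum_{i\in B_a}X_i$ and $T=S_1+\cdots+S_j$. If $S_1$ has a density, then
\begin{equation}\label{eq:ex}
\TC(S_1;\ldots;S_{j-1};T)\geq\frac d2\Big[\log j+(j-1)\log\Big(1-\frac mn\Big)\Big].
\end{equation}
\end{theorem}

For i.i.d.\ vectors with finite entropies, the left side is $h(T)-h(S_1)$, and letting $n\to\infty$ recovers the entropy power inequality for identically distributed summands. The second term in the bracket is the exact cost of assuming only finite exchangeability.

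We need two lemmas. Let $\gamma_r$ be the standard Gaussian measure on $\Rb^r$, and let $v_{-a}$ be the vector $v$ with coordinate $a$ removed. The first lemma is proved in Appendix \ref{app:surface}.

\begin{lemma}\label{lem:surface}
Let $q_1,\ldots,q_j:\Rb\to\Rb$ be strictly increasing and let $s\in\Rb$. Let $V\in\Rb^j$ be a random vector with finite second moment such that $\sum_aq_a(V_a)=s$ almost surely. Let $Y$ be the orthogonal projection of $V$ onto $\one^\perp$. Then for every $\theta>0$,
\[
\frac1j\sum_{a=1}^j\KL(P_{V_{-a}}\|\gamma_{j-1})\geq\frac12\log j-\frac{j-1}2\log\theta+\frac{j-1}{2j}\Eb|V|^2-\frac{\Eb|Y|^2}{2\theta}.
\]
\end{lemma}

\begin{lemma}\label{lem:kneser}
Let $X_1,\ldots,X_n$ be exchangeable and let $2m\leq n$. For each $m$-subset $B$ of $[n]$, put $f_B=f(\sum_{i\in B}X_i)$, and suppose that $\Eb f_B^2=1$. Then $\Eb f_Bf_{B'}\geq-m/(n-m)$ whenever $B$ and $B'$ are disjoint.
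\end{lemma}

\begin{proof}
The Kneser graph joins two $m$-subsets of $[n]$ when they are disjoint. It is regular of degree $\binom{n-m}m$, and its least eigenvalue is $-\binom{n-m-1}{m-1}$ \cite{lovasz}. The ratio of these numbers is $-m/(n-m)$. Hence, for every realization, the average of $f_Bf_{B'}$ over disjoint pairs is at least $-m/(n-m)$ times the average of $f_B^2$. Take expectations and use exchangeability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Superscripts denote coordinates. Let $\mu$ be the law of $S_1$. Let $\mu_t(\cdot|x)$ be the conditional law of its $t$-th coordinate given that the earlier ones equal $x$, and let $F_t(\cdot|x)$ be the corresponding distribution function. Since $\mu$ has a density, we may take $F_t(\cdot|x)$ to be continuous for every $x$. With $\Phi$ the standard normal distribution function, define
\[
V_a^t=\Phi^{-1}\big(F_t(S_a^t|S_a^{<t})\big),\qquad q_t(v|x)=\inf\{y:F_t(y|x)\geq\Phi(v)\}.
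\]
Each $V^t_a$ is standard normal, each $q_t(\cdot|x)$ is strictly increasing, and $S_a^t=q_t(V_a^t|S_a^{<t})$ almost surely.

The left side of \eqref{eq:ex} equals $\Eb\,\KL(P_{S_1\cdots S_{j-1}|T}\|\mu^{\otimes(j-1)})$. By the chain rule it is $\sum_{t=1}^dD_t$, where
\[
D_t=\Eb\,\KL\Big(P_{S_1^t\cdots S_{j-1}^t|\mathcal G_t}\,\Big\|\,\bigotimes_{a<j}\mu_t(\cdot|S_a^{<t})\Big),\qquad \mathcal G_t=\sigma(T,S_1^{<t},\ldots,S_{j-1}^{<t}).
\]
The vector $S_j^{<t}$ is also $\mathcal G_t$-measurable, so $\mathcal G_t$ is symmetric in the $j$ blocks. Fix $t$ and write $V=(V_1^t,\ldots,V_j^t)$. Data processing gives $D_t\geq\Eb\,\KL(P_{V_{-j}|\mathcal G_t}\|\gamma_{j-1})$. By exchangeability, the right side does not change when $V_{-j}$ is replaced by any $V_{-a}$.

Given $\mathcal G_t$, the vector $V$ satisfies
\[
\sum_{a=1}^jq_t(V_a^t|S_a^{<t})=T^t,
\]
in which the functions and the right side are fixed. Apply Lemma \ref{lem:surface} conditionally and take expectations. Unconditionally $\Eb|V|^2=j$. Each $V_a^t$ is the same function of $S_a$, so Lemma \ref{lem:kneser} gives
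\[
\Eb|Y|^2=(j-1)\big(1-\Eb V_1^tV_2^t\big)\leq(j-1)\frac n{n-m}.
\]
With $\theta=n/(n-m)$, the two moment terms in Lemma \ref{lem:surface} have a nonnegative sum. Thus $D_t\geq\frac12\log j+\frac{j-1}2\log(1-m/n)$. Summing over $t$ proves \eqref{eq:ex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $I_{n-m}<\infty$, and hence $I_m<\infty$. Choose disjoint $m$-sets $B_1,\ldots,B_j$, and let $C$ be the complement of their union. By \eqref{eq:dec},
\begin{equation}\label{eq:split}
I_{n-m}=I_{n-jm}+(j-1)I_m+\Eb\,\TC_W(Z_{B_1};\ldots;Z_{B_{j-1}};Z_C).
\end{equation}
For almost every $w$, given $W=w$, the vectors $X_i=\Pi_w\psi(w,Z_i)$ are exchangeable and sum to zero. Also, $I_m<\infty$ implies that the conditional law of $Z_{B_1}$ is absolutely continuous with respect to $\xi^m$. Nondegeneracy then shows that $S_1$ has a conditional density.

Each $S_a$ is a function of $Z_{B_a}$, and $T=-\sum_{i\in C}X_i$ is a function of $Z_C$. By data processing and Theorem \ref{thm:ex}, the total correlation in \eqref{eq:split} is at least the right side of \eqref{eq:ex} for almost every $w$. This proves \eqref{eq:main}. Equality in the Gaussian problem is checked in Section \ref{sec:gauss}.
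\end{proof}

For $1\leq k<n$, define
\[
\Delta_{n,k}=\log j+(j-1)\log\frac kn,\qquad\text{where } j=\Big\lfloor\frac n{n-k}\Big\rfloor .
\]
In the next three corollaries the learner is symmetric, stationary, and $(d,n-k)$-nondegenerate.

\begin{corollary}\label{cor:abs}
For $1\leq k<n$,
\[
I_k\geq kI_1+\frac d2\Delta_{n,k},\qquad \Delta_{n,k}\geq\max\Big\{\log\frac{2k}n,\ \log\frac n{n-k}-1\Big\}.
\]
In particular, $I_k\geq I_k^{\mathrm G}-d/2$.
\end{corollary}

\begin{proof}
If $j=1$, then $k<n/2$ and $\Delta_{n,k}=0$, and the claims are immediate. Otherwise apply Theorem \ref{thm:main} with $m=n-k$, and use $I_a\geq aI_1$ on the right side.

Let $x=m/n$, so that $\frac1{j+1}<x\leq\frac1j$. The sequence $i(1-x)^{i-1}$ is nondecreasing for $1\leq i\leq j$, which gives $\Delta_{n,k}\geq\log(2(1-x))$. The function $u\mapsto ju(1-u)^{j-1}$ increases on $[0,1/j]$. Its value at $x$ is therefore at least $(\frac j{j+1})^j\geq1/e$, which gives $\Delta_{n,k}\geq\log(1/x)-1$.
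\end{proof}

The last inequality of Corollary \ref{cor:abs} extends to learners that are not symmetric, with $I_k$ replaced by the average of $I(W;Z_B)$ over $k$-subsets $B$. To see this, permute the samples at random before training; by convexity, this can only decrease that average.

\begin{corollary}\label{cor:cond}
For $n/2<k<n$,
\[
I(W;Z_k|Z_{[k-1]})\geq\frac d{2(n-k)}\log\frac{2k}n .
\]
\end{corollary}

\begin{proof}
The terms $I(W;Z_i|Z_{[i-1]})=I(W,Z_{[i-1]};Z_i)$ are nondecreasing in $i$, by symmetry. If the $k$-th term is finite, then so is $I_k$. With $m=n-k$, that term is at least $(I_k-I_{k-m})/m$. Now apply Theorem \ref{thm:main} with $j=2$.
\end{proof}

Thus an observer who already knows a fixed fraction of the training set above one half learns at least order $d/n$ nats about each remaining sample. Substituting Corollary \ref{cor:abs} into \eqref{eq:sub} and \eqref{eq:ztl} gives a converse for subset bounds, and a correction to them.

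\begin{corollary}\label{cor:gen}
For $1\leq k<n$, whenever \eqref{eq:sub} and \eqref{eq:ztl} respectively apply,
\begin{equation}\label{eq:gen}
\mathsf B_k^2\geq\mathsf B_1^2+\frac{\sigma_\ell^2d}k\Delta_{n,k},\qquad\qquad
\gen\leq\inf_{\lambda>0}\frac1\lambda\Big[\frac{I_k-\frac d2\Delta_{n,k}}k+\bar\Lambda(\lambda)\Big].
\end{equation}
\end{corollary}

\section{The Quadratic Gaussian Setting Revisited}\label{sec:gauss}

\subsection{Exact Tightness}

By \eqref{eq:G},
\[
I^{\mathrm G}_{n-m}-I^{\mathrm G}_{n-jm}=\frac d2\log j,\qquad I^{\mathrm G}_m=-\frac d2\log\Big(1-\frac mn\Big).
\]
Hence \eqref{eq:main} is an equality for every $n,d,j,m$, every covariance $\Sigma$, and every matrix $A$. By the proof of Theorem \ref{thm:main}, the constant in Theorem \ref{thm:ex} is then attained as well. When the terms are finite, \eqref{eq:main} can be written as a comparison with the Gaussian problem:
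\[
I_{n-m}-I^{\mathrm G}_{n-m}\;\geq\;\big(I_{n-jm}-I^{\mathrm G}_{n-jm}\big)+(j-1)\big(I_m-I^{\mathrm G}_m\big).
\]

\vspace{0.2cm}
\noindent\textbf{Remark.} The proof shows why the Gaussian problem is extremal. In that problem the transport maps are affine, so the surface in Lemma \ref{lem:surface} is a hyperplane. The variables $V_a^t$ are then linear in the samples of a block, which places them in the lowest eigenspace of the Kneser graph. The threshold $k=n/2$ is the point at which the normalized eigenvalue $-(n-k)/k$ reaches $-1$, so that Lemma \ref{lem:kneser} becomes trivial.

\subsection{Looseness of Subset-Based Bounds}

In the scalar problem with variance $\sigma^2$ and $A=1$, the true generalization error is $2\sigma^2/n$ and $\bar\Lambda(\lambda)=2\lambda^2\sigma^4/n$. Take $k=n-1$. Using the standard estimate $I_1\leq I_{n-1}/(n-1)$ in \eqref{eq:ztl} gives
\[
\gen\leq2\sigma^2\sqrt{\frac{\log n}{n(n-1)}},
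\]
which is too large by a factor of order $\sqrt{\log n}$. The corrected term in \eqref{eq:gen} equals $I_1$ exactly, and gives the asymptotically tight bound
\[
\gen\leq\frac{2\sigma^2}n\sqrt{n\log\frac n{n-1}} .
\]

Corollary \ref{cor:gen} shows that this loss is not peculiar to Gaussian data. Every symmetric, stationary, $d$-nondegenerate learner has $I_{n-1}\geq(n-1)I_1+\frac d2(\log n-1)$. For a high-dimensional example, let $4$ divide $n$, and suppose that the learner is $(n/4,n/4)$-nondegenerate. This covers the analytic models of Section \ref{sec:pre} whose gradients span at least $n/4$ affine dimensions. Then
\[
\mathsf B_{3n/4}\geq\sigma_\ell\sqrt{\tfrac13\log\tfrac32}>\sigma_\ell/3,
\]
however strong the regularizer and however small the true generalization error.

\section{Small Subsets}\label{sec:small}

The additive constant in Theorem \ref{thm:main} is positive only for subsets containing more than half of the data. We now show that the behavior below that size depends on whether $k=1$.

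\subsection{Pairs of Samples}

The following argument adapts the rank bound for design matrices \cite{bdwy}, with a pruning step that removes the need for moments.

\begin{theorem}\label{thm:pair}
For $n\geq3$, every symmetric, stationary, $d$-nondegenerate learner satisfies
\[
I_2\geq2I_1+\frac1{n^2}\log\frac d{44\,n^4}.
\]
\end{theorem}

\begin{proof}
Assume $I_2<\infty$. As in the proof of Theorem \ref{thm:main}, it suffices to prove the following. If $X_1,\ldots,X_n\in\Rb^d$ are exchangeable and sum to zero, and the law $\mu$ of $X_1$ has a density, then $\tau=I(X_1;X_2)$ is at least $n^{-2}\log(d/(44n^4))$. We may assume $\tau<\infty$.

\emph{Truncation.} Let $r$ be a symmetric density of $(X_1,X_2)$ with respect to $\mu\otimes\mu$, and put $\lambda=e^{1+n^2\tau}$. We have $\tau=\int(r\log r-r+1)\,\dm\mu^{\otimes2}$, and the integrand is nonnegative. It is at least $n^2\tau r$ where $r>\lambda$. So $\Pb(r(X_1,X_2)>\lambda)\leq n^{-2}$; if $\tau=0$ this holds because $r=1$. The event $E$ that $r(X_a,X_b)\leq\lambda$ for all $a\neq b$ therefore has probability greater than $1/2$.

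\emph{Pruning.} For a set $\Gamma_l$, let $E_l=E\cap\{X_1,\ldots,X_n\in\Gamma_l\}$, and let $s_l$ be the density of $\Pb(X_1\in\cdot\,,E_l)$ with respect to $\mu$. Start with a ball $\Gamma_0$ such that $\Pb(E_0)\geq1/2$, and define
\[
\Gamma_{l+1}=\{x\in\Gamma_l:s_l(x)\geq1/(4n)\}.
\]
A union bound gives $\Pb(E_l\setminus E_{l+1})\leq\mu(\Gamma_l\setminus\Gamma_{l+1})/4$. Hence the symmetric event $E_\infty=\bigcap_lE_l$ has probability at least $1/4$. The measure $\nu=\Pb(X_1\in\cdot\,,E_\infty)$ has $\mu$-density $s=\lim_ls_l$. This density is at least $1/(4n)$ on the bounded set $\Gamma=\bigcap_l\Gamma_l$ and vanishes elsewhere.

\emph{Counting eigenvalues.} Let $\kappa$ be the density of $\Pb((X_1,X_2)\in\cdot\,,E_\infty)$ with respect to $\mu\otimes\mu$, so that $\kappa\leq\lambda$. The operator $(Kf)(x)=\Eb[f(X_2)\,|\,X_1=x,E_\infty]$ on $L^2(\nu)$ has squared Hilbert--Schmidt norm
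\[
\iint_{\Gamma\times\Gamma}\frac{\kappa(x,y)^2}{s(x)s(y)}\,\mu(\dm x)\mu(\dm y)\leq16n^2\lambda .
\]
By symmetry and the zero-sum condition, $Kf=-f/(n-1)$ for every linear function $f$. These functions form a $d$-dimensional subspace of $L^2(\nu)$, because $\nu$ is nonzero and has a Lebesgue density. Thus $d/(n-1)^2\leq16n^2\lambda$, and the claim follows from $16e<44$.
\end{proof}

\subsection{Individual Samples}

\begin{theorem}\label{thm:single}
Let $n\geq3$, $d\geq1$, and $0<\epsilon<1$. There exist a distribution of $Z=(X,U)$ and a loss
\[
\ell(w,(x,u))=|w-x|^2+\varphi(w,u),\qquad w\in\Rb^d,
\]
with the following properties.
\begin{enumerate}
\item $X$ is uniform on a box in $\Rb^d$, and $U$ is finite-valued and independent of $X$.
\item $\varphi(\cdot,u)$ is smooth, and its value, gradient, and Hessian are everywhere at most $\epsilon$ in norm.
\item The empirical risk minimizer is unique, symmetric, stationary, and $d$-nondegenerate, and it has $I_1\leq520/n$.
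\end{enumerate}
\end{theorem}

Without $\varphi$, the minimizer is the sample mean, and $I_1\geq\frac d2\log\frac n{n-1}$ by \cite{abbn}. Theorem \ref{thm:single} shows that this bound does not survive small nonlinear perturbations, whereas Theorem \ref{thm:main} does. The example depends on $n$ and $d$, and the sides of its box have very different lengths.

The construction borrows from secure multiparty computation \cite{bgw}. The first few coordinates of $W$ let three samples share a secret, and the remaining coordinates are then masked so that they reveal almost nothing about any single sample.

Let $G_i$ be uniform on $[0,1]^d$ and independent of $U_i$. An \emph{additive protocol} is a sequence of bounded measurable functions $a_t$, which generates
\begin{equation}\label{eq:prot}
Y_t=\sum_{i=1}^n\big(a_t(Y_{<t},U_i)+G_{it}\big),\qquad t=1,\ldots,d .
\end{equation}
We say that sample $i$ \emph{sends} $a_t(Y_{<t},U_i)$. The following lemma is proved in Appendix \ref{app:loss}.

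\begin{lemma}\label{lem:loss}
Let $n\geq3$ and $0<\epsilon<1$. For every additive protocol, there are a distribution and a loss that satisfy properties 1 and 2 of Theorem \ref{thm:single}, and whose empirical risk minimizer has $I_1\leq I(Y;U_1,G_1)+1/n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We describe the protocol. The samples can \emph{announce} a sum of integers $b_i$ by sending $nb_i$. Then $Y_t$ is equivalent to the pair $(\sum_ib_i,\sum_iG_{it})$, and $\sum_ib_i=\lfloor Y_t/n\rfloor$ almost surely.

Choose an integer $b$ with $2^b\geq nd$, and put $L=bd$, $D=3L$, and $B=2D+5$. We write integers in balanced base $B$, with digits in $\{-D-2,\ldots,D+2\}$. The variable $U_i$ has the following independent components.
\begin{itemize}
\item Tickets $\tau_{i1},\ldots,\tau_{id}\in\{0,1,2,3\}$, each equal to $1$, $2$, or $3$ with probability $1/n$ apiece.
\item An $L$-digit integer $A_i$, whose digits are i.i.d.\ and uniform on $\{\pm2,\ldots,\pm(D+1)\}$.
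\item A uniformly distributed $L$-digit integer $A_i'$.
\item A uniformly distributed sign vector $r_i\in\{\pm1\}^L$.
\end{itemize}
The protocol has three phases, and it stops when the $d$ coordinates have been used.

\emph{Election.} At step $t$, the samples announce how many of the tickets $\tau_{it}$ equal $1$, $2$, and $3$. This takes one coordinate, with the three counts encoded in base $n+1$. The step is repeated until all three counts are one. The holders of these tickets become leaders 1, 2, and 3. Let $A$, $A'$, and $r$ be the corresponding variables of the three leaders, in that order.

\emph{Exchange.} At the next step, the leaders announce
\[
S=A+A'+\sum_{l=0}^{L-1}r_lB^l,
\]
and the other samples send zero. Leader 2 can now compute $\tilde A=S-A'$. If $\alpha_l$ are the digits of $A$, then the digits of $\tilde A$ are $\tilde\alpha_l=\alpha_l+r_l$, since no carry occurs. Define
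\[
R_l=|\tilde\alpha_l|-|\alpha_l|=\operatorname{sign}(\alpha_l)\,r_l .
\]

\emph{Masking.} Index the $L$ digit positions by pairs $(t,c)$, with $1\leq t\leq d$ and $0\leq c<b$. At each remaining step $t$, leader 1 sends $-\sum_c2^{c-1}|\alpha_{(t,c)}|$, leader 2 sends $\sum_c2^{c-1}|\tilde\alpha_{(t,c)}|$, and the others send zero. Thus
\begin{equation}\label{eq:mask}
Y_t=\sum_{c=0}^{b-1}2^{c-1}R_{(t,c)}+\sum_{i=1}^nG_{it}.
\end{equation}

Each sample can compute what it sends from $Y_{<t}$ and its own $U_i$. Reading digits modulo $B^L$ makes these rules bounded for all values of $Y_{<t}$. Appendix \ref{app:prot} shows that $I(Y;U_1,G_1)\leq513/n$, and Lemma \ref{lem:loss} supplies the loss. Its Hessian is at least the identity, so the minimizer is unique, symmetric, and stationary. The gradient $2(w-X)+\nabla\varphi(w,U)$ has a density for every $w$.
\end{proof}

Combining \eqref{eq:G}, Corollary \ref{cor:abs}, and Theorems \ref{thm:pair} and \ref{thm:single} gives the following classification.

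\begin{corollary}\label{cor:class}
Fix $n\geq3$ and $1\leq k<n$. Let $I_k^*(d)$ be the infimum of $I_k$ over all problems and all symmetric, stationary, $d$-nondegenerate learners. Then $I_k^*(d)$ is bounded in $d$ if and only if $k=1$. If $k>n/2$, then
\[
\frac d2\max\Big\{\log\frac{2k}n,\ \log\frac n{n-k}-1\Big\}\leq I_k^*(d)\leq\frac d2\log\frac n{n-k}.
\]
\end{corollary}

\section{Extension: Learners That Are Not Stationary}\label{sec:ext}

A stationary $d$-nondegenerate learner has $I_n=\infty$, since the event \eqref{eq:stat} has probability zero under $P_W\otimes\xi^n$. The full-sample bound is therefore used with noisy learners, such as the noisy sample mean of \cite{ztl}. For these, the same conditioning on $W$ gives an exactly tight inequality, as a direct consequence of the Brascamp--Lieb inequality.

We use its geometric entropic form \cite{barthe2,cc}. If unit vectors $u_i\in\Rb^n$ and weights $c_i\geq0$ satisfy $\sum_ic_iu_iu_i^T=\mathbf I$, then every $\tilde X\in(\Rb^d)^n$ with finite second moment and finite entropy satisfies
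\[
h(\tilde X)\leq\sum_ic_i\,h\Big(\sum_au_{ia}\tilde X_a\Big).
\]

\begin{theorem}\label{thm:noisy}
Let $n\geq2$, let the learner be symmetric, and let $\psi$ take values in $\Rb^d$. Put $X_i=\psi(W,Z_i)$ and $N=\sum_iX_i$. Suppose that $\Eb|X_1|^2$, $h(X_1|W)$, and $h(N|W)$ are finite, and that for some $0<\rho\leq1$,
\begin{equation}\label{eq:rho}
h(N|W)\leq h(X_1|W)+\frac d2\log(n\rho).
\end{equation}
Then
\begin{equation}\label{eq:noisy}
I_n\geq nI_1+\frac d2\Big[\log\frac1\rho-(n-1)\log\frac{n-\rho}{n-1}\Big]\geq nI_1+\frac d2\Big[\log\frac1\rho-1+\rho\Big].
\end{equation}
In the quadratic Gaussian problem with $W$ equal to the sample mean plus independent $\mathcal N(0,v\Sigma)$ noise, $v>0$, the first inequality is an equality when $\rho$ gives equality in \eqref{eq:rho}.
\end{theorem}

\begin{proof}
Assume $I_n<\infty$. Let $\beta=(n-\rho)/(n-1)$, and let $M$ be the $n\times n$ matrix with eigenvalue $\rho$ on $\one$ and eigenvalue $\beta$ on $\one^\perp$. Its diagonal entries equal one. The unit vectors $u_i=M^{1/2}e_i$, with weights $1/\beta$, and $u_0=\one/\sqrt n$, with weight $c_0=1-\rho/\beta\geq0$, satisfy the condition above.

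Given $W=w$, apply the inequality to $\tilde X=(M^{-1/2}\otimes\mathbf I)X$. Since $n/\beta+c_0=n$, it reads
\[
\TC_w(X_1;\ldots;X_n)\geq-\frac d2\log\det M+c_0\Big[h(X_1|W=w)-h(N|W=w)+\frac d2\log(n\rho)\Big].
\]
Average over $w$, and use \eqref{eq:rho}, data processing, and \eqref{eq:dec}. This gives the first inequality in \eqref{eq:noisy}. The second follows from $\log(1+x)\leq x$.

In the Gaussian case, given $W$, the $X_i$ are invertible affine functions of the $Z_i$. They are jointly Gaussian and nonpositively correlated, with covariance $M\otimes\Sigma'$ for some positive definite $\Sigma'$ and some $\rho\leq1$. This $\rho$ gives equality in \eqref{eq:rho}, and the total correlation is exactly $-\frac d2\log\det M$.
\end{proof}

The parameter $\rho$ measures how far training has shrunk the empirical gradient relative to a sum of independent gradients. The corresponding part of $I_n$ can be subtracted before $I_n/n$ is used in place of $I_1$ in \eqref{eq:sub} or \eqref{eq:ztl}.

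\section{Conclusion}\label{sec:con}

Among symmetric stationary learners with nondegenerate gradients, the quadratic Gaussian problem attains equality in a general family of information inequalities, and it minimizes every $I_k$ with $k<n$ to within half a nat per dimension. Subsets containing more than half of the data must carry information linear in the dimension. For fixed $n\geq3$, only the individual-sample information can remain bounded.

Two questions remain open. For $2\leq k\leq n/2$, our lower bound is logarithmic in $d$ while the Gaussian value is linear, and we do not know the correct order. For $k>n/2$, we do not know whether convex empirical risk minimization always satisfies $I_k\geq I_k^{\mathrm G}$, with no additive loss. Theorem \ref{thm:single} shows that this stronger statement fails for $k=1$.

\appendix

\section{Proof of Lemma \ref{lem:surface}}\label{app:surface}

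We may assume that all the divergences are finite, so that each $V_{-a}$ has a density.

\emph{The surface is a Lipschitz graph.} Define
\[
t(v)=\inf\Big\{c:\sum_aq_a(v_a+c)\geq s\Big\},\qquad v\in\Rb^j .
\]
Comparison with any point of the surface $\sum_aq_a(v_a)=s$ shows that $t$ is finite. Strict monotonicity shows that $t=0$ on the surface. The function $t$ is nonincreasing in each coordinate, and $t(v+c\one)=t(v)-c$. It is therefore $1$-Lipschitz in the maximum norm, and $\lambda=-\nabla t$ is a probability vector wherever it exists. Moreover $t(V)=0$ implies $V=Y+t(Y)\one$.

\emph{Jacobians.} The Lipschitz map $\Gamma_a(y)=(y+t(y)\one)_{-a}$, from $\one^\perp$ to $\Rb^{j-1}$, sends $Y$ to $V_{-a}$. Its derivative is the projection of $\one^\perp$ onto $\lambda^\perp$ along $\one$, followed by deletion of coordinate $a$. These two maps have Jacobians $\sqrt j\,|\lambda|$ and $\lambda_a/|\lambda|$. So $\Gamma_a$ has Jacobian $\sqrt j\,\lambda_a$.

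Let $\mathcal E_a\subseteq\one^\perp$ be the set where $t$ is not differentiable or $\lambda_a=0$. By Rademacher's theorem and the area formula \cite{eg}, $\Gamma_a(\mathcal E_a)$ is a null set. Since $V_{-a}$ has a density, $Y\notin\mathcal E_a$ almost surely.

\emph{Change of measure.} Let $\phi_\theta$ be the density of the centered Gaussian on $\one^\perp$ with variance $\theta$ in each direction, and let $\phi$ be the density of $\gamma_{j-1}$. Put
\[
g_a(x)=\sum_{y\in\Gamma_a^{-1}(x)\setminus\mathcal E_a}\frac{\phi_\theta(y)}{\sqrt j\,\lambda_a(y)} .
\]
The area formula gives $\int g_a\leq1$. The Donsker--Varadhan inequality then yields
\[
\KL(P_{V_{-a}}\|\gamma_{j-1})\geq\Eb\log\frac{g_a(V_{-a})}{\phi(V_{-a})}\geq\Eb\log\frac{\phi_\theta(Y)}{\sqrt j\,\lambda_a(Y)\,\phi(V_{-a})}.
\]
The negative parts are integrable, because $\lambda_a\leq1$ and $\Eb|V|^2<\infty$. Now average over $a$. The arithmetic--geometric mean inequality gives $\frac1j\sum_a\log\lambda_a\leq-\log j$, and $\frac1j\sum_a|V_{-a}|^2=\frac{j-1}j|V|^2$. Substituting the two Gaussian densities proves the lemma. \qed

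\section{Proof of Lemma \ref{lem:loss}}\label{app:loss}

We use one continuity fact twice. Suppose that the conditional densities of a sequence of outputs, given $(U_{[n]},G_1)$, are uniformly bounded, are supported in a fixed cube, and converge almost everywhere. Then the mutual informations with $(U_1,G_1)$ converge. This follows by bounded convergence, applied first to the averaged densities and then to the two differential entropies.

\emph{Smoothing the protocol.} Let $|a_t|\leq M_0$. Let $f$ be the density of a sum of $n-1$ independent uniform variables on $[0,1]$; it is continuous and bounded because $n\geq3$. Given $(U_{[n]},G_1)$, the output of \eqref{eq:prot} has density
\begin{equation}\label{eq:dens}
\prod_{t=1}^df\Big(y_t-\sum_ia_t(y_{<t},U_i)-G_{1t}\Big).
\end{equation}
Mollifications of the $a_t$ are bounded by $M_0$ and converge almost everywhere. By the continuity fact, we may assume that the $a_t$ are smooth with bounded derivatives, at a cost of at most $1/(2n)$ in information.

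\emph{The loss.} Choose $K\geq n(M_0+1)+1$ with $4nM_0/K\leq\epsilon/2$. Choose a smooth bounded function $\chi$ with $\chi(y)=y$ on $[-K,K]$, $|\chi'|\leq1$, and $|\chi''|\leq2/K$. For $\delta>0$, write $y_t=\delta^{-t}w_t$, and define
\[
X_{it}=n\delta^tG_{it},\qquad\varphi(w,u)=-2n\sum_{s=1}^d\delta^{2s}\chi(y_s)\,a_s(y_{<s},u).
\]
The value and the gradient of $\varphi$ are uniformly $O(\delta)$. The Hessian is a diagonal matrix with entries $-2n\chi''(y_t)a_t$, of size at most $\epsilon/2$, plus a matrix that is uniformly $O(\delta)$. So properties 1 and 2 hold for small $\delta$.

\emph{The minimizer.} The stationarity equation is $\sum_iG_i=\Psi_\delta(y)$, where
\[
\Psi_\delta(y)_t=y_t-\sum_{i=1}^n\Big[\chi'(y_t)\,a_t(y_{<t},U_i)+\sum_{s>t}\delta^{2(s-t)}\chi(y_s)\,\partial_ta_s(y_{<s},U_i)\Big].
\]
Up to diagonal scalings, $\Psi_\delta$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\Rb^d$. For small $\delta$, the solution lies in the cube $[-K,K]^d$. Given $(U_{[n]},G_1)$, it has density
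\[
\det\nabla\Psi_\delta(y)\prod_{t=1}^df\big(\Psi_\delta(y)_t-G_{1t}\big).
\]
On the cube, as $\delta\to0$, the map $\Psi_\delta$ converges in $C^1$ to $y\mapsto(y_t-\sum_ia_t(y_{<t},U_i))_t$, whose Jacobian matrix is unit triangular. The density therefore converges boundedly to \eqref{eq:dens}. Diagonal scalings do not change mutual information, so a small enough $\delta$ costs at most another $1/(2n)$. \qed

\section{Computing the Information in the Protocol}\label{app:prot}

\emph{One noise coordinate.} Let $h_r$ be the differential entropy of a sum of $r$ independent uniform variables on $[0,1]$. Then $I(\sum_iG_{it};G_{1t})=h_n-h_{n-1}$, and these increments are nonincreasing by data processing. Put $r=\lfloor n/2\rfloor\geq n/3$. The entropy power inequality gives $h_r\geq\frac12\log r$, and the Gaussian maximum entropy bound gives $h_n\leq\frac12\log(\pi en/6)$. Therefore
\begin{equation}\label{eq:noise}
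I\Big(\sum_iG_{it};G_{1t}\Big)\leq\frac{h_n-h_r}{n-r}\leq\frac1n\log\frac{\pi e}2\leq\frac2n .
\end{equation}

\emph{Election.} Given the counts at step $t$, the law of $\tau_{1t}$ is the empirical distribution of the tickets. Its expected $\chi^2$ divergence from the true distribution is at most $3/n$, and this bounds the expected KL divergence. With \eqref{eq:noise}, each step reveals at most $5/n$ about sample 1. The steps use fresh randomness, and each succeeds with probability
\[
\frac{(n-1)(n-2)}{n^2}\Big(1-\frac3n\Big)^{n-3}\geq\frac29e^{-3}>\frac1{100}.
\]
By the chain rule, the election contributes at most $500/n$.

From now on, condition on the outputs of a successful election. Let $O$ consist of the role of sample 1 and its variables $(A_1,A_1',r_1)$. The later outputs depend on sample 1 only through $O$ and the unused coordinates of $G_1$. Sample 1 is a leader with probability $3/n$.

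\emph{Exchange.} The integer $S$ takes fewer than $2B^L$ values, so $H(S,R)\leq L\log(2B)+\log2$. We bound the entropy of $(S,R)$ as seen by each leader.
\begin{itemize}
\item Given $A$, the pair $(S,R)$ is equivalent to $(A',r)$, so its entropy is $L\log(2B)$.
\item Given $A'$, it is equivalent to $(\tilde A,R)$, and hence to $(A,r)$, because $\alpha_l$ and $\tilde\alpha_l$ have the same sign. Its entropy is $L\log(4D)\geq L\log(2B)-5/6$.
\item Given $r$, its entropy is at least $H(R|r)+H(S|A,r)=L\log(2B)$.
\end{itemize}
The law of $(S,R)$ does not depend on which samples are leaders, and $(S,R)$ is independent of the variables of any other sample. Since $\log2+5/6<2$, we obtain
\begin{equation}\label{eq:key}
I(S,R;O)\leq\frac6n,\qquad H(R|S,O)\geq L\log2-2 .
\end{equation}
The noise in the exchange coordinate contributes at most $2/n$, by \eqref{eq:noise}.

\emph{Masking.} Let $Y'$ be the vector of the $d'\leq d$ masked coordinates. Let $G_i'$ be the corresponding part of $G_i$, and let $R'$ be the $bd'$ signs that they use. The pair $(S,Y')$ is a function of $(S,R)$ and independent noise, so $I(S,Y';O)\leq6/n$. Since $G'_1$ is independent of $(S,O)$, it remains to bound $I(Y';G_1'|S,O)$.

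The $G_i'$ are i.i.d., are independent of $(S,R,O)$, and enter \eqref{eq:mask} symmetrically. Hence
\[
(n-1)\,I(Y';G_1'|S,O)\leq I(Y';G_1',\ldots,G_{n-1}'|S,O)=h(Y'|S,O)-H(R'|S,O).
\]
The equality holds because the first sum in \eqref{eq:mask} encodes its $b$ signs as one of $2^b$ points with unit spacing, and $G_n'$ is uniform on a unit cube. Each coordinate of $Y'$ lies in an interval of length at most $2^b+n$, so $h(Y'|S,O)\leq d'\log(2^b+n)$. By \eqref{eq:key}, $H(R'|S,O)\geq bd'\log2-2$. The right side above is thus at most $dn2^{-b}+2\leq3$.

Adding the contributions gives
\[
I(Y;U_1,G_1)\leq\frac{500}n+\frac2n+\frac6n+\frac3{n-1}\leq\frac{513}n .
\]

\end{document}
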